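# Minimax Rates for Off-Policy Evaluation in Partially Observed Markov Decision Processes with Cross-Unit Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation when $n$ partially observed Markovian units are followed for $T$ periods and each unit responds to the states of its neighbors in a network. Without interference, Hu and Wager showed that overlap and mixing give a minimax error that is polynomial in $nT$, and they asked what happens when units interact. We determine the minimax risk, up to constant factors, on every connected network of bounded degree, provided that neither $n$ nor $T$ is below $\log^2(nT)$. The risk is never polynomial. It is $\exp\{-c(\log nT)^{1/(d+1)}\}$ on a $d$-dimensional lattice, with an explicit $c$, and a power of $1/\log nT$ on tree-like graphs. We also find the minimax exponent on lattices under Dobrushin's stronger contraction condition. There the risk is $(nT)^{-\theta}$ with $1/\theta=\zeta t_0^{d+1}$ up to powers of $\log t_0$, where $\zeta$ is the overlap constant and $t_0$ is the mixing time.

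## 1 Introduction

Many adaptive interventions are delivered to people who influence each other. A prompt that sends one user of a fitness app on a run may send her friends running the next day, and their friends the day after (Aral and Nicolaides, 2017). A price change in one district of a ride-sharing market moves drivers in the adjacent districts. In both cases much of the relevant state is hidden, and the effect of an action spreads through space as well as time.

Hu and Wager (2023) proposed partially observed Markov decision processes (POMDPs) as a model for off-policy evaluation with hidden states. For units that do not interact, they found the minimax mean-squared error to decay with exponent $2/(2+\zeta t_0)$ in the number of observations. Mixing thus breaks the curse of horizon without any other restriction on the hidden state. Their paper closes by asking how cross-unit interference affects the achievable rates.

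We answer this question. The Hu–Wager mixing condition has two natural extensions to a network. One asks that each unit forget the initial configuration at an exponential rate (*mixing*). The other asks that the one-step influences on each unit sum to less than one (*contraction*). The two lead to very different values of the minimax risk $\mathcal R$.

| Network | Assumption | $\log(1/\mathcal R)$ |
|---|---|---|
| No edges (Hu and Wager) | either | $2\log(nT)/(2+\zeta t_0)$ |
| Any connected network | mixing | explicit in the sizes of balls, and $O(\sqrt{\log nT})$ |
| Tree-like, $(p+1)$-regular | mixing | $2\log\log(nT)/(t_0\log p)$ |
| $d$-dimensional lattice | mixing | $c\,\{\log(nT)/(\zeta t_0^{d+1})\}^{1/(d+1)}$ |
| $d$-dimensional lattice | contraction | $\log(nT)/(\zeta t_0^{d+1})$, up to powers of $\log t_0$ |

Once units interact, mixing no longer yields a polynomial rate, even on a path. Contraction yields one on lattices. However, its exponent is governed by the volume $t_0^{d+1}$ of the whole space-time region that can affect an outcome within one mixing time, although the total influence on that outcome is only $O(t_0)$.

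Section 2 gives the upper bound under mixing and Section 3 the matching lower bound. Section 4 treats contraction.

### 1.1 Modeling Cross-Unit Interference

The units are the vertices of a known undirected graph $G$. Let $B_i(s)$ be the ball of radius $s$ around $i$. Put $N_i=B_i(1)$, and suppose that $|N_i|\le D$.

**Model 1 (Network POMDP).** Unit $i$ has a state $S_{i,t}=(X_{i,t},H_{i,t})$ in a finite set of arbitrary size, and receives a treatment $W_{i,t}$ from a finite set. Given the past and the treatments of period $t$, the pairs $(Y_{i,t},S_{i,t+1})$ are independent across units, with unknown laws $P_i(\cdot\mid S_{N_i,t},W_{i,t})$. Outcomes satisfy $|Y_{i,t}|\le1$. We write $S_t$ for the configuration of all states, and the law of $S_1$ is arbitrary. Only $(X_{i,t},W_{i,t},Y_{i,t})$ is observed.

Under a policy $\mu$, the treatments of period $t$ are drawn independently from $\mu(\cdot\mid X_{i,t})$, given the past.

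**Assumption 1 (Sequential ignorability).** The data are generated under a known policy $\pi_0$.

We call $u=(i,t)$ a *node*. It generates $W_u$, $Y_u$ and $S_{i,t+1}$ from an independent random *seed* and from the states generated by its *parents* $(j,t-1)$, $j\in N_i$.

The parameters $D$, $\zeta>0$ and $t_0\ge1$ are fixed, and $\rho=e^{-1/t_0}$. Statements "for large $nT$" refer to problem sizes with
$$\min(n,T)\ge\log^2(nT).\tag{1}$$
Our estimators average over the set $\mathcal V$ of nodes with $t>T/2$.

### 1.2 Related Work

The closest model is that of Li and Wager (2022), who study micro-randomized trials on a network with binary, fully observed states. They assume contraction, and their approximations become accurate as degrees grow. In Jia, Kallus and Yu (2023), hidden states respond to the treatments of neighbors but not to their states, so effects travel along one edge only. Paschalidis, Daskalakis and Shah (2026) use Dobrushin's condition in a parametric model for binary outcomes. Mehrabi and Wager (2024) extend the fully observed results of Hu and Wager, without interference.

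For static experiments, Leung (2022a,b) analyzes inverse-probability weighting when interference decays with distance. The estimator of Section 2 combines that idea with partial history weighting. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory under neighborhood interference. We know of no earlier minimax rate for long-run policy values when hidden states propagate through a network.

Several of our tools are borrowed. The masking device in Section 3 is from the dining cryptographers protocol of Chaum (1988). The contraction condition is due to Vasershtein (1969) and Dobrushin (1971). The weights in Section 4.1 are a block version of those of Cortez-Rodriguez, Eichhorn and Yu (2023), truncated as in a cluster expansion (Friedli and Velenik, 2017). Section 4.2 uses routing through random intermediate points (Valiant, 1982). It also builds a hard instance from a bounded analytic function, in the spirit of Polyanskiy, Suresh and Wu (2017).

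## 2 Off-Policy Evaluation via Light-Cone Weighting

Let $\pi$ be the target policy.

**Assumption 2 (Mixing).** For $\mu\in\{\pi_0,\pi\}$, every $k\ge1$ and any two initial configurations, the configurations $S,S'$ reached after $k$ steps under $\mu$ can be coupled so that $\mathbb P[S_i\ne S_i']\le\rho^{k-1}$ for all $i$.

For an isolated unit, this follows from the mixing assumption of Hu and Wager. It implies that, for every set $A$ of units,
$$\|\mathcal L(S_A)-\mathcal L(S'_A)\|_{\rm TV}\le|A|\,\rho^{k-1}.\tag{2}$$
In particular, each policy has a unique stationary law.

**Definition 1.** Let $V_i(\pi)$ be the stationary mean of $Y_{i,t}$ under $\pi$. The estimand is $V(\pi)=n^{-1}\sum_iV_i(\pi)$.

**Assumption 3 (Overlap).** $\pi(w\mid x)\le e^{\zeta}\pi_0(w\mid x)$ for all $w$ and $x$.

The *light cone* of depth $k$ at $v=(i,t)$ and its volume are
$$C_v(k)=\{(j,t-s):0\le s\le k,\ j\in B_i(s)\},\qquad \mathrm{Vol}_i(k)=\sum_{s=0}^k|B_i(s)|.$$
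Write $\omega_u=\pi(W_u\mid X_u)/\pi_0(W_u\mid X_u)$. Given depths $k_1,\dots,k_n$, define
$$\widehat V=\frac1{|\mathcal V|}\sum_{v=(i,t)\in\mathcal V}Y_v\prod_{u\in C_v(k_i)}\omega_u.\tag{3}$$
On a graph without edges, this is partial history importance weighting. The rate is described by
$$\kappa_i=\min\{k:\zeta\,\mathrm{Vol}_i(k)\ge\log(2nT)\},\qquad \varepsilon_{G,T}=\frac1n\sum_{i=1}^ne^{-\kappa_i/t_0}.\tag{4}$$

**Theorem 2.1.** *Let $G$ be connected, and suppose that Assumptions 1–3 hold. Set $\Delta=1+\lceil6/(\zeta t_0)\rceil$ and $k_i=\kappa_i-\Delta$. For $nT$ large, depending only on $(D,\zeta,t_0)$,*
$$\mathbb E\big[(\widehat V-V(\pi))^2\big]\le\big(1+2De^{(\Delta+1)/t_0}\big)^2\,\varepsilon_{G,T}^2 .$$

*Remark 1.* The proof uses only (2), for $A=N_i$ and the target policy. The hard instances of Section 3 satisfy Assumption 2 for every policy. The minimax rate is therefore the same for every notion of mixing between these two.

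### 2.1 Proof of Theorem 2.1

We use two lemmas. All lemmas not proved in the text are proved in the supplement.

**Lemma 2.2.** *For $v\in\mathcal V$, let $\Gamma_v$ be a function of $S_{\tau_v}$ and of the seeds in a set $C_v$ of nodes with times at least $\tau_v$. Suppose that each $C_v$ meets at most $Q$ of these sets, itself included. Then*
$$\mathbb E\Big[\Big(\frac1{|\mathcal V|}\sum_{v}\big(\Gamma_v-\mathbb E[\Gamma_v\mid S_{\tau_v}]\big)\Big)^2\Big]\le\frac{Q}{|\mathcal V|}\max_v\mathbb E[\Gamma_v^2].$$

**Lemma 2.3.** *Let $G$ be connected and $L=\log(2nT)/\zeta$. For large $nT$ and every $i$,*
$$\Delta<\kappa_i\le\sqrt{2L},\qquad \mathrm{Vol}_i(k_i)\le L-(\Delta-1)\sqrt L/2 .$$
*Each cone in (3) meets at most $\exp\{O(\log^2L)\}$ of the cones in (3).*

Let $\Gamma_v$ be the summand in (3), and let $\tau_v=t-k_i$. The cone contains the parents of each of its nodes later than $\tau_v$. A change of measure therefore gives $\mathbb E[\Gamma_v\mid S_{\tau_v}]=\mathbb E_\pi[Y_v\mid S_{\tau_v}]$. By (2), this is within $2D\rho^{k_i-1}$ of $V_i(\pi)$. Hence the average of these conditional means is within $2De^{(\Delta+1)/t_0}\varepsilon_{G,T}$ of $V(\pi)$.

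The weight in $\Gamma_v$ has mean one and is at most $e^{\zeta\mathrm{Vol}_i(k_i)}$. By Lemma 2.3 and the choice of $\Delta$,
$$\mathbb E[\Gamma_v^2]\le e^{\zeta\mathrm{Vol}_i(k_i)}\le2nT\,e^{-3\sqrt L/t_0}.$$
By Lemma 2.2, the second moment of the centered average is at most
$$4\exp\{O(\log^2L)-3\sqrt L/t_0\}\le e^{-2\sqrt{2L}/t_0}\le\varepsilon_{G,T}^2$$
for large $nT$. The triangle inequality in $L^2$ completes the proof. ∎

## 3 Lower Bounds for Policy Evaluation on Networks

One might expect (3) to be wasteful, since it weights every treatment that could matter, while mixing suggests that few of them do. We now show that it cannot be improved.

Let
$$\mathcal R_{\rm mix}(G,T)=\sup_{\pi,\pi_0}\ \inf_{\widehat V}\ \sup\ \mathbb E\big[(\widehat V-V(\pi))^2\big].$$
The outer supremum is over policies satisfying Assumption 3. The infimum is over all estimators, and the inner supremum is over instances of Model 1 satisfying Assumptions 1 and 2. As in Hu and Wager, all our lower bounds use binary treatments, no covariates and a stationary start. The policy $\pi$ always treats, and $\pi_0$ treats with probability $e^{-\zeta}$.

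**Theorem 3.1.** *For every network $G$ and every $T$, $\ \mathcal R_{\rm mix}(G,T)\ge\frac12e^{-2/t_0}\varepsilon_{G,T}^2$.*

By the *lattice of dimension $d$ and range $r$* we mean the discrete torus with $n$ points and equal sides, in which units are neighbors if their $\ell_\infty$ distance is at most $r$.

**Corollary 3.2.** *For large $nT$, uniformly over connected networks with $|N_i|\le D$,*
$$\mathcal R_{\rm mix}(G,T)\asymp\varepsilon_{G,T}^2\ \ge\ \exp\Big\{-\frac2{t_0}\sqrt{2\log(2nT)/\zeta}\Big\}.$$
*On the lattice of dimension $d$ and range $r$,*
$$\mathcal R_{\rm mix}\asymp\exp\Big\{-\frac2{t_0}\Big(\frac{(d+1)\log nT}{(2r)^d\,\zeta}\Big)^{1/(d+1)}\Big\}.$$
*On a connected $(p+1)$-regular graph with $p\ge2$ and girth at least $3\log_p\log nT$,*
$$\mathcal R_{\rm mix}\asymp(\log nT)^{-2/(t_0\log p)}.$$

The first claim combines the two theorems with Lemma 2.3. For the others, $\mathrm{Vol}_i(k)=(2r)^dk^{d+1}/(d+1)+O(k^d)$ on the lattice and $\mathrm{Vol}_i(k)\asymp p^k$ on the regular graph, over the relevant range of $k$. These relations determine $\kappa_i$ up to $O(1)$.

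### 3.1 Proof of Theorem 3.1

We use Le Cam's method in the following form. If two instances have values $\pm V$ and their data laws are within total variation distance $1/2$, then
$$\text{every estimator has risk at least }V^2/2\text{ on one of them.}\tag{5}$$
This follows by integrating $(x-V)^2+(x+V)^2\ge2V^2$ against the common part of the two laws.

Our instances send one bit to each outcome through its entire light cone. The bit is split into additive shares, so a single untreated node can destroy it. Random masks make every proper subset of the shares uninformative. As a result, occasional noise at the central unit alone is enough for mixing. The bit then survives with probability exponential in the *depth* of the cone, but it is seen in the data with probability exponential in the *volume*.

**Construction.** Arithmetic on bits is modulo 2. For each $i$, let $p_i(i)=i$. For $j\ne i$ in $B_i(\kappa_i)$, let $p_i(j)$ be a neighbor of $j$ that is closer to $i$. For each $i$ and $0\le s\le\kappa_i$, every unit $j\in B_i(s)$ stores a *share* $z^{i,s}_{j,t}$ and a *mask* $m^{i,s}_{j,t}$. These bits make up its hidden state. Masks are redrawn uniformly in each period, except that $m^{i,s}_{i,t}=0$.

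In each period, each unit independently *resets* with probability $1-\rho$. Set $I^i_{j,t}=1$ if $W_{j,t}=0$, or if $j=i$ and this unit resets at time $t$. Set $I^i_{j,t}=0$ otherwise. With independent uniform bits $\xi^{i,s}_{j,t}$, the shares evolve by
$$z^{i,s}_{j,t+1}=\sum_{\substack{j'\in B_i(s+1)\\p_i(j')=j}}z^{i,s+1}_{j',t}\;+\;m^{i,s}_{j,t}+\sum_{\substack{j'\in B_i(s)\\p_i(j')=j}}m^{i,s}_{j',t}\;+\;I^i_{j,t}\,\xi^{i,s}_{j,t},\tag{6}$$
where the first sum is omitted for $s=\kappa_i$. For $\sigma=\pm1$, instance $\sigma$ has outcomes $Y_{i,t}=\sigma(-1)^{z^{i,0}_{i,t+1}}$. Each update uses only the unit's own treatment and seed and the states of its neighbors, so Model 1 holds.

**Lemma 3.3.** *Both instances satisfy Assumption 2, for every policy.*

*Proof.* Run two copies with the same treatments and resets. Use the same masks and noise bits too, except for two modifications. Each adds to a fresh uniform bit a quantity independent of that bit, so each copy has the correct law.

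Since (6) is affine, the difference between the shares after one step is determined by the initial configurations. Fix $(i,s)$. Each mask enters the shares at the two ends of one edge of a spanning tree of $B_i(s)$. By changing the masks we can therefore add to the shares any vector of even weight. Shift the masks that the second copy draws in step 1 so that, after step 2, the shares $z_j^{i,s}$ agree for all $j\ne i$. All masks agree from then on. Because $p_i(i)=i$, disagreements remain confined to the shares $z_i^{i,s}$.

At the first reset of unit $i$ in step 2 or later, shift the bits $\xi_i^{i,s}$ of the second copy to cancel these disagreements, for all $s$ at once. The two states of unit $i$ then agree forever. After $k\ge2$ steps they can differ only if unit $i$ did not reset in steps $2,\dots,k$, which has probability $\rho^{k-1}$. The case $k=1$ is trivial. ∎

Now sum (6) over $j\in B_i(s)$. The masks cancel, and each share at level $s+1$ appears once. Iterating over $s$ gives
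$$z^{i,0}_{i,t+1}=\sum_{s=0}^{\kappa_i}\ \sum_{j\in B_i(s)}I^i_{j,t-s}\,\xi^{i,s}_{j,t-s},\tag{7}$$
where the stationary process is extended to times $t\le0$.

Under $\pi$, this bit is zero if unit $i$ did not reset in periods $t-\kappa_i,\dots,t$, and it is uniform otherwise. Thus
$$V(\pi)=\frac\sigma n\sum_i\rho^{\kappa_i+1}=\sigma\rho\,\varepsilon_{G,T}.$$

Under $\pi_0$, the cone $C_{(i,t)}(\kappa_i)$ is fully treated with probability at most $1/(2nT)$, by (4). So with probability at least $1/2$, all $nT$ cones contain an untreated node. Condition on such treatments and on the resets. Every sum (7) then contains a uniform bit, and different sums involve disjoint sets of bits. The outcomes are therefore independent fair signs under both instances. The data laws are within total variation distance $1/2$, and (5) proves the theorem. ∎

### 3.2 Bounded Hidden State Spaces

The hidden state above grows with $nT$. Hu and Wager also asked whether bounding its size would help. Under interference, it does not restore a polynomial rate.

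**Proposition 3.4.** *On a lattice of dimension $d\ge2$, restrict the instances to have at most four hidden states per unit. For large $nT$, the minimax risk is still at least $\exp\{-C(\log nT)^{1/d}\}$, where $C=C(d,\zeta,t_0)$.*

*Proof.* Let $k$ be minimal with $\zeta(2k+1)^d\ge\log(2nT)$. Pack the torus with at least $n/(4k+2)^d$ disjoint cubes of radius $k$. In the cube centered at $i$, let $\Sigma_s$ be the $\ell_\infty$ sphere of radius $s$, and put $a_s=i+se_1$. Each sphere is connected because $d\ge2$.

Each unit stores one share and one mask. Modify (6) in three ways:

- A share in $\Sigma_{s+1}$ is passed to a neighbor in $\Sigma_s$, with $a_{s+1}$ passing to $a_s$.
- Masks are placed on a spanning tree of each $\Sigma_s$, rooted at $a_s$.
- A unit adds a noise bit when it is untreated, or when it is one of the $a_s$ and resets.

Centers report $\sigma(-1)^z$, where $z$ is their new share. All other outcomes are zero.

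The coupling of Lemma 3.3 confines disagreements to the units $a_s$ after two steps. Each disagreement moves inward and is cancelled at the first reset it meets, so Assumption 2 holds. The analogue of (7) involves $(2k+1)^d$ nodes, of which $k+1$ can reset. Hence (5) applies with $|V|\ge(4k+2)^{-d}\rho^{k+1}$. ∎

## 4 Comparison with Contracting Dynamics

In (6), a unit responds fully to several neighbors at once. The following condition excludes this. Let $K_i^\mu(\cdot\mid s_{N_i})$ be the law of the next state of unit $i$ under policy $\mu$.

**Assumption 4 (Contraction).** There are $c_{ij}\ge0$ with $\sum_{j\in N_i}c_{ij}\le\rho$ such that, for $\mu\in\{\pi_0,\pi\}$, changing $s_j$ alone changes $K_i^\mu(\cdot\mid s_{N_i})$ by at most $c_{ij}$ in total variation.

For an isolated unit, this is exactly the assumption of Hu and Wager. It implies Assumption 2, because coupling each unit's update optimally multiplies the largest disagreement probability by at most $\rho$ per step. Define $\mathcal R_{\rm con}$ in the same way as $\mathcal R_{\rm mix}$, with Assumption 4 in place of Assumption 2.

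**Theorem 4.1.** *For each $d\ge1$ there is a constant $a_d$ with the following property. Consider the lattice of dimension $d$ and range $r\ge5$, and let $t_0\ge t_*(d,r,\zeta)$. For large $nT$,*
$$\frac{(\log t_0)^{-(d+2)}}{\zeta\,t_0^{d+1}}\ \le\ \frac{\log(1/\mathcal R_{\rm con})}{\log nT}\ \le\ \frac{(\log t_0)^{a_d}}{\zeta\,t_0^{d+1}} .$$

The Hu–Wager exponent, of order $1/(\zeta t_0)$, corresponds to $d=0$. The restriction $r\ge5$ is used only to lay out the hard instance.

### 4.1 Proof of Theorem 4.1: An Upper Bound on the Risk

Fix $v=(i,t)$. For a binary vector $z$ indexed by the nodes of periods $1,\dots,t$, let $F(z)$ be the mean of $Y_v$ when node $u$ follows $\pi$ if $z_u=1$ and $\pi_0$ if $z_u=0$.

For a function $g$ and a set $E$ of its arguments, define the largest mixed difference
$$\delta_E(g)=\max_{x,x'}\Big|\sum_{B\subseteq E}(-1)^{|B|}g(x'_B,x_{B^c})\Big|.$$
Join each node to its parents. For a set $U$ of nodes, let $\mathrm{st}(U)$ be the smallest size of a connected set containing $U\cup\{v\}$.

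**Lemma 4.2.** *Under Assumption 4, with $\eta=1/(100Dt_0^2)$,*
$$\sum_U\delta_U(F)\,\eta^{|U|}\,e^{\mathrm{st}(U)/(4t_0)}\le3 .$$

**The estimator.** Let $h_0=\lceil2^{d+5}t_0\log(e/\eta)\rceil$. Partition space-time into a grid of *blocks* with duration $h_0$ and spatial sides between $rh_0$ and $2rh_0$. Blocks that touch, possibly at a corner, are adjacent. For a set $\mathcal A$ of blocks, let $\mathrm{sp}_v(\mathcal A)$ be the smallest size of a connected set of blocks that contains $\mathcal A$ and the block of $v$. Let $\omega_\beta$ be the product of $\omega_u$ over the nodes of block $\beta$ in periods $1,\dots,t$. We average over $v\in\mathcal V$ the quantities
$$\Gamma_v=Y_v\sum_{\mathcal A:\ \mathrm{sp}_v(\mathcal A)\le q}\ \prod_{\beta\in\mathcal A}(\omega_\beta-1).\tag{8}$$

The block graph has degree less than $3^{d+1}$, so the sum has at most $e^{C_dq}$ terms, for some $C_d\ge2$. Hence $|\Gamma_v|\le e^{\gamma q}$, where $\gamma=C_d+\zeta h_0(2rh_0)^d$. Choose $q=\lfloor\log(nT)/(4\gamma)\rfloor$, so that $|\Gamma_v|\le(nT)^{1/4}$.

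**Bias.** Without the restriction on $\mathcal A$, the mean of (8) would be $F(\mathbf 1)$. This is within $2D\rho^{t-2}$ of $V_i(\pi)$, and by (1) that error is smaller than any power of $1/(nT)$.

The mean of the term indexed by $\mathcal A$ is a mixed difference of $F$ in which whole blocks switch from 0 to 1. Switching their nodes one at a time bounds its absolute value by $\sum_U\delta_U(F)$, where $U$ ranges over the sets with exactly one node in each block of $\mathcal A$ and no other nodes.

A connected set of $s$ nodes is covered by a walk with at most $2s$ vertices. Any $h_0$ consecutive vertices of the walk meet at most $2^{d+1}$ blocks. So $m=\mathrm{sp}_v(\mathcal A)$ satisfies
$$|U|\le m\le2^{d+1}\big(2\,\mathrm{st}(U)/h_0+1\big).$$
If $m>q\ge2^{d+2}$, then $\mathrm{st}(U)\ge h_0m/2^{d+3}$, and so
$$\eta^{|U|}e^{\mathrm{st}(U)/(4t_0)}\ge\eta^m(e/\eta)^m\ge e^q .$$
Each $U$ determines $\mathcal A$. By Lemma 4.2, the omitted terms contribute at most $3e^{-q}$.

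**Variance.** The conditional mean of $\Gamma_v$ given $S_{t-h_0q}$ depends on $O(\log^dnT)$ units. Put $\tau_v=t-h_0q-\lceil t_0\log nT\rceil-1$, which is positive by (1). By (2), $\mathbb E[\Gamma_v\mid S_{\tau_v}]$ is within $(nT)^{-3/4+o(1)}$ of its mean.

Moreover, $\Gamma_v$ is a function of $S_{\tau_v}$ and of the seeds in a box of side $O(\log nT)$ starting at time $\tau_v$. Lemma 2.2 then bounds the variance of the estimator by $(nT)^{-1/2+o(1)}$.

The risk is therefore $O((nT)^{-1/(2\gamma)})$. Finally, $2\gamma<\zeta t_0^{d+1}(\log t_0)^{d+2}$ when $t_0$ is large. ∎

### 4.2 Proof of Theorem 4.1: A Lower Bound on the Risk

We build instances from *consulting systems*. In each period, each unit draws a random subset of $N_i$, independently of everything else, and consults those units. Its new state records its treatment, the subset, and the states of the consulted units. Records are truncated at a fixed finite depth, which we take as large as needed.

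A node thus knows its *cluster*, the set of nodes reached by chains of consultations, together with their treatments. The *age* of such a node is the number of periods by which it precedes the starting node. Assumption 4 holds with $c_{ij}=\mathbb P[i\text{ consults }j]$, provided that each unit consults at most $\rho$ units on average.

Such a cluster has only $O(t_0)$ nodes on average. Nevertheless, we will construct a bounded statistic of it whose conditional mean vanishes unless almost $t_0^d$ units have each been treated for almost $t_0$ consecutive periods. The first lemma lets the cluster draw a nearly uniform sample from a large pool of units. Set
$$\Lambda=\lceil\log t_0\rceil,\qquad R=\Lambda^5,\qquad h=\lfloor t_0/R\rfloor,\qquad \ell_0=\lfloor t_0/R^{d+6}\rfloor .$$
Write $(M)_m=M!/(M-m)!$. Constants $C$ depend only on $d$, and $t_0$ is large throughout.

**Lemma 4.3.** *There is a consulting system in a cube of side $t_0/2$ in which each unit consults at most $\rho$ units on average. It has an entrance unit and $M$ pool units, with $\ell_0^d\le M\le t_0^d$. For each $m\le\ell_0^d/R$ and each ordered tuple $\mathbf j$ of $m$ distinct pool units, there is an event $E_{\mathbf j}$, determined by the consultations in the cluster of an entrance node up to age $2h$, such that:*

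1. *for fixed $m$, these events are disjoint;*
2. *on $E_{\mathbf j}$, the cluster contains the nodes of all units in $\mathbf j$ at ages $h+1,\dots,2h$;*
3. *$\mathbb P[E_{\mathbf j}]\ge\exp(-C\Lambda^6-Cm/\Lambda^3)/(M)_m$.*

The second lemma provides the function to be applied to the sample.

**Lemma 4.4.** *Let $K$ be a large integer, $b=1/\log K$ and $m_*=\lceil K/b^3\rceil$, and let $M\ge m_*$. There are functions $g_m:\{0,1\}^m\to\mathbb R$ with $|g_m|\le2e^{-b^2m}$ such that*
$$f(Z)=\sum_{m=0}^{m_*}\frac1{(M)_m}\sum_{\mathbf j}g_m(Z_{\mathbf j}),\qquad Z\in\{0,1\}^M,$$
*satisfies $f(\mathbf 1)\ge1/4$, and $f(Z)=0$ whenever $\sum_jZ_j<K$. The inner sum is over ordered tuples of $m$ distinct indices.*

Take $K=\lfloor\ell_0^d/R^2\rfloor$. Then $b\ge1/(d\Lambda)$ and $m_*\le\ell_0^d/R$. For a given entrance node, let $Z_j$ indicate that pool unit $j$ is treated at all ages $h+1,\dots,2h$. With $\alpha=e^{-\Lambda^7}$, define
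$$\Theta=\alpha\sum_{m=0}^{m_*}\sum_{\mathbf j}\frac{\mathbf 1\{E_{\mathbf j}\}\,g_m(Z_{\mathbf j})}{(M)_m\,\mathbb P[E_{\mathbf j}]}.$$
By property 2, $\Theta$ is a function of the state generated by the entrance node. By properties 1 and 3,
$$|\Theta|\le2\alpha e^{C\Lambda^6}\sum_me^{-(b^2-C/\Lambda^3)m}\le1 .$$
Consultations are independent of treatments, so $\mathbb E[\Theta\mid W]=\alpha f(Z)$.

**Repeating the statistic in time.** Place an output unit next to the entrance. In each period it consults:

- itself alone, with probability $1-3/t_0$;
- itself and the entrance, with probability $1/t_0$;
- nobody, with probability $2/t_0$.

The mean number consulted is $1-1/t_0\le\rho$. Put $w=2h+2$ and $J=\lceil2\log(2nT)/(\zeta hK)\rceil$. Call time $t$ *active* if the output unit consulted both units at times $t,t-w,\dots,t-(J-1)w$, itself alone at the other times in $(t-Jw,t]$, and nobody at time $t-Jw$. This has probability at least $(2t_0)^{-J-1}$. The last requirement forces the intervals $(t-Jw,t]$ of distinct active times to be disjoint.

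At an active time, the output unit knows $J$ copies $\Theta_1,\dots,\Theta_J$ of the statistic, computed from disjoint time windows inside this interval. In instance $\sigma=\pm1$, it reports a random sign with mean $\sigma\prod_l\Theta_l$. All other outcomes are zero. Pack the torus with at least $n/(2t_0)^d$ disjoint copies of this system.

**The two instances are hard to distinguish.** Condition on all treatments and on the consultations of the output units. The reported signs are then independent, with means $\sigma\prod_l\alpha f(Z^{(l)})$. Such a mean is zero unless each of the $J$ windows has at least $K$ fully treated pool units. Under $\pi_0$, this has probability at most
$$(Me^{-\zeta h})^{KJ}\le e^{-\zeta hKJ/2}\le1/(2nT).$$
By a union bound, the data laws are within total variation distance $1/2$.

**Their values differ.** Under $\pi$, every $Z^{(l)}$ equals $\mathbf 1$. The two values are therefore $\pm V$, with
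$$V\ge(2t_0)^{-d-J-1}(\alpha/4)^J\ge e^{-2\Lambda^7(J+1)}.$$
By (5), $\mathcal R_{\rm con}\ge c\,(nT)^{-8\Lambda^7/(\zeta hK)}$ with $c>0$ independent of $n$ and $T$. Since $hK\ge t_0^{d+1}/\Lambda^{C}$, the theorem follows. ∎

## 5 Discussion

Under overlap and mixing alone, the minimax risk on a connected network is determined by the volume growth of its light cones, and importance weighting over those cones attains it. Faster rates require an assumption beyond forgetting the initial configuration. Contraction is one such assumption. On lattices, the same quantity $\zeta t_0^{d+1}$ replaces the Hu–Wager product $\zeta t_0$ under both assumptions. What contraction changes is how quickly the error falls once $\log nT$ exceeds that scale.

Several questions remain. Theorem 4.1 leaves the powers of $\log t_0$ undetermined, and it does not give the exponent on networks of exponential growth. Our lower bounds concern a worst-case pair of policies. Finally, the instances of Section 3 use noiseless updates at most treated nodes. We do not know whether mixing gives polynomial rates when every update contains a fixed amount of noise.

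## References

- Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th ed. Wiley.
- Aral, S. and Nicolaides, C. (2017). Exercise contagion in a global social network. *Nature Communications* 8.
- Chaum, D. (1988). The dining cryptographers problem. *Journal of Cryptology* 1.
- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.
- Dobrushin, R. L. (1971). Markov processes with a large number of locally interacting components. *Problems of Information Transmission* 7.
- Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51. arXiv:2110.12343.
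- Jia, S., Kallus, N. and Yu, C. L. (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
- Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Leung, M. P. (2022a). Causal inference under approximate neighborhood interference. *Econometrica* 90.
- Leung, M. P. (2022b). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50.
- Li, S. and Wager, S. (2022). Network interference in micro-randomized trials. arXiv:2202.05356.
- Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Paschalidis, P., Daskalakis, C. and Shah, D. (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.
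- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Valiant, L. G. (1982). A scheme for fast parallel communication. *SIAM Journal on Computing* 11.
- Vasershtein, L. N. (1969). Markov processes over denumerable products of spaces describing large systems of automata. *Problems of Information Transmission* 5.

## Supplemental Materials: Proof of Technical Lemmas

### A.1 Proof of Lemma 2.2

Let $\tilde\Gamma_v$ be the centered term. Suppose that $C_v\cap C_{v'}=\emptyset$ and $\tau_v\ge\tau_{v'}$. Condition on $S_1$ and on all seeds outside $C_v$. This fixes $S_{\tau_v}$ and $\tilde\Gamma_{v'}$, and leaves $\tilde\Gamma_v$ with mean zero. So the two terms are uncorrelated. At most $Q|\mathcal V|$ ordered pairs remain, and each contributes at most $\max_v\mathbb E[\Gamma_v^2]$. ∎

### A.2 Proof of Lemma 2.3

Since $\mathrm{Vol}_i(\Delta)\le(\Delta+1)D^\Delta$, we have $\kappa_i>\Delta$ for large $L$. Connectedness gives $|B_i(s)|\ge s+1$ for $s<n$, and (1) gives $n\ge\sqrt{2L}$. As $\mathrm{Vol}_i(\kappa_i-1)<L$, it follows that $\kappa_i\le\sqrt{2L}$.

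Write $x=\mathrm{Vol}_i(k_i)$. Then $x\le(k_i+1)|B_i(k_i)|\le|B_i(k_i)|^2$, and so
$$L>\mathrm{Vol}_i(\kappa_i-1)\ge x+(\Delta-1)\sqrt x .$$
This gives the volume bound if $x\ge L/4$. If $x<L/4$, the bound is immediate for large $L$.

To count intersections, fix a unit $j$. Call a unit $i$ *light* if $|B_i(\mathrm{dist}(i,j))|\le L$. Every $i$ with $j\in B_i(k_i)$ is light. Every unit on a shortest path from a light unit to $j$ is also light, because the corresponding balls are nested.

Let $\nu(s)$ count the light units within distance $s$ of $j$. A light unit at distance between $s$ and $2s$ lies in $B_i(s)$ for some light $i$ at distance exactly $s$, and that ball has at most $L$ units. Thus $\nu(2s)\le L\nu(s)$. Since $\nu(1)\le D$, we get $\nu(\lfloor\sqrt{2L}\rfloor)\le\exp\{O(\log^2L)\}$.

A node of unit $j$ lies in at most $\sqrt{2L}$ cones of each such unit $i$, and a cone has at most $L$ nodes. This proves the last claim. ∎

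### A.3 Proof of Lemma 4.2

Let $s_u$ denote the state generated by node $u$, regarding $S_1$ as generated at time 0. Put $y=e^{1/(4t_0)}$, $a=1/(8Dt_0)$ and $x=a/y$. Then
$$\eta\le x/(8t_0),\qquad 1+2\eta\le y,\qquad(1+2a)^D\le y .$$
Suppose that $E$ consists of $k$ state variables and $l$ policy variables. Give it weight $w(E)=x^k\eta^ly^{\mathrm{st}(E)}$, where $\mathrm{st}$ is applied to the nodes that index these variables. For a function $g$ of such variables, set
$$\Phi(g)=\sum_Ew(E)\,\delta_E(g).$$

Start with the conditional mean of $Y_v$, as a function of $z_v$ and the states of the parents of $v$. It is bounded by one, so $\Phi\le y(1+2\eta)(1+2a)^D\le3$. Now integrate out the states one node at a time, in reverse time order. A step replaces $g$ by
$$g'=\sum_{s_u}K_u(s_u\mid s_{\mathrm{pa}(u)},z_u)\,g,$$
where $K_u$ is the transition kernel under the policy selected by $z_u$. We claim that $\Phi(g')\le\Phi(g)$.

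For a nonempty set $B$ of conditioning arguments of $K_u$, the mixed difference of $K_u$ in $B$ is a signed measure of total mass zero. Let $d_B$ be the largest value of half its $\ell_1$ norm. The integral of a function against this measure is at most $d_B$ times the oscillation of the function. The product rule for mixed differences therefore gives
$$\delta_E(g')\le\delta_E(g)+\sum_{\emptyset\ne B\subseteq E}d_B\,\delta_{E'}(g),\qquad E'=(E\setminus B)\cup\{s_u\},$$
where $B$ ranges over sets of conditioning arguments of $K_u$.

Suppose that $B$ has $k$ state variables and $l\in\{0,1\}$ policy variables. Its nodes are $u$ or parents of $u$, so $\mathrm{st}(E)\le\mathrm{st}(E')+k$. Hence $w(E)\le w(E')\,a^k\eta^l/x$.

We have $d_{\{z_u\}}\le1$. If $u$ belongs to unit $i'$ and $B$ contains the state of unit $j$, then $d_B\le2^{|B|-1}c_{i'j}$. It follows that
$$\sum_{B\ne\emptyset}d_B\,a^k\eta^l\le\eta+(1+2\eta)\rho a(1+2a)^{D-1}\le\frac x{8t_0}+xe^{-1/(4t_0)}\le x .$$
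Multiply the product-rule bound by $w(E)$ and sum over $E$. The first terms give the part of $\Phi(g)$ from sets without $s_u$. The remaining terms give at most the part from sets with $s_u$. This proves the claim.

At the end, $g$ is a function of $z$ and $S_1$, and $F$ is its average over $S_1$. Keeping only the sets of policy variables in $\Phi(g)$ proves the lemma. ∎

### A.4 Proof of Lemma 4.3

We first give rules under which each unit consults at most one unit on average. We then let each node *fail* independently with probability $1-\rho$, in which case it consults nobody. A chain of consultations is called a *lineage*. It moves through space as its age increases.

**Stages.** Identify $(x,c)\in\mathbb Z^d\times\{0,1\}$ with the lattice point $(2x_1+c,x_2,\dots,x_d)$, and call $c$ the *lane*. Every move below has length at most 5. The system is a sequence of stages along the first axis, separated by *stations*, which are hyperplanes $x_1=\text{const}$ in lane 0. The *position* of a lineage at a station is $(\text{age},x_2,\dots,x_d)$. There are three kinds of stage.

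- *Split.* With probability $1/2$, the station unit $(x,0)$ consults both $(x+e_1,0)$ and $(x,1)$, and otherwise nobody. The unit $(x,1)$ consults $(x+e_1,0)$. A lineage thus either dies or reaches the next station twice, with its age increased by 1 and by 2.
- *Shift of length $\ell'$ in coordinate $a$.* At the $j$th site of lane 0, for $0\le j<\ell'$, the lineage spends one step changing lanes with probability $1/(\ell'-j)$, and otherwise advances. It then follows lane 1, returning to lane 0 as it arrives at the next station. For $a\ge2$, the stage has width $\ell'$ and the lanes advance by $e_1$ and $e_1+e_a$. For $a=1$, it has width $2\ell'$ and the lanes advance by $2e_1$ and $e_1$. In both cases the age increases by $\ell'+1$, and coordinate $a$ gains a further uniform element of $\{1,\dots,\ell'\}$.
- *Drop.* The lineage advances by $e_1$ and changes lanes in the same way, at a uniformly chosen one of $\ell_0$ sites. Here the units of lane 1 consult themselves.

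Apart from failures, every random choice is made at a node of lane 0 that can be reached from only one position at the preceding station. Lineages at distinct positions therefore cross the next stage independently.

**Layout.** Put $\ell=R^{d+1}\ell_0$. Starting from the entrance, place four parts in order:

1. *Growth:* $R$ rounds, each a split followed by shifts of length $\ell$ in coordinates $1,\dots,d$.
2. *Scattering:* shifts of length $R^2\ell$ in coordinates $1,\dots,d$.
3. *Selection:* shifts of length $R^3\ell$ in coordinates $2,\dots,d$.
4. A drop.

The diameter of the system and the age at which a lineage is dropped are both at most $CR^3\ell\le Ct_0/R^2\le h$.

After growth, all positions lie in a fixed cube of side $2R\ell$. After scattering, each coordinate lies in a fixed interval of at most $2R^2\ell$ points. For each $a\ge2$, there is thus an interval of $R^3\ell-2R^2\ell$ values that selection can reach from every such position. The pool consists of the lane-1 units of the drop whose coordinates lie in these intervals, so $M=\ell_0(R^3\ell-2R^2\ell)^{d-1}$. Whatever its position after scattering, a lineage that meets no failure ends at any given pool unit with probability $(1-2/R)^{d-1}/M$.

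For $m=0$, take the sure event. Now fix $1\le m\le\ell_0^d/R$.

**Growth produces $m$ lineages.** Consider the branching walk in which individuals split and move independently even when they share a position. Couple it to the system by letting one individual at each occupied position use the choices of the actual nodes.

Put $n_0=1$ and $n_j=2\lceil(2m)^{j/R}/2\rceil$ for $1\le j\le R$, so that $n_R=2m$. Let $\epsilon=(2m)^{1/R}-1\le C\Lambda/R$. Then $n_{j+1}\le2n_j$ and $0\le n_{j+1}-n_j\le\epsilon n_j+2$. By the entropy bound for binomial coefficients, the generation sizes equal $n_0,\dots,n_R$ with probability
$$\prod_{j<R}\binom{n_j}{n_{j+1}/2}2^{-n_j}\ \ge\ \prod_{j<R}\frac{\exp\{-(n_{j+1}-n_j)^2/n_j\}}{n_j+1}\ \ge\ e^{-C\Lambda^6-Cm/\Lambda^3}.\tag{9}$$
The last step uses $(n_{j+1}-n_j)^2/n_j\le4\epsilon^2m+8$ and $\log(n_j+1)\le C\Lambda$.

Condition on such a genealogy. The shifts remain independent and uniform. At any station, two siblings share a position with probability at most $1/\ell$. Any other two individuals do so with probability at most $\ell^{-d}$, because their parents were shifted independently in all coordinates.

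Call a final individual *bad* if it or an ancestor ever shared a position, or if a node on its lineage failed. This has probability at most
$$(d+1)R\,(1/\ell+2m/\ell^d)+h/t_0\le1/4 .$$
By Markov's inequality, with probability at least $1/2$ at least $m$ final individuals are not bad. These belong to the actual cluster and have distinct positions. So the cluster occupies at least $m$ positions after growth with probability at least half the bound (9).

**The lineages reach prescribed pool units.** On this event, follow the lineages from the first $m$ occupied positions, in lexicographic order. Let $E_{\mathbf j}$ be the event that there are $m$ such lineages, that they end at $j_1,\dots,j_m$ in order, and that they survive to age $2h$. Properties 1 and 2 are immediate.

For property 3, condition on the growth part and first let the $m$ lineages move independently, without failures. Any collection of paths with no shared position at a station has the same probability under this law as in the actual system without failures. The endpoints equal $\mathbf j$ with probability $(1-2/R)^{(d-1)m}M^{-m}$. Given these endpoints, the scattering shifts are still independent and uniform, and they determine the paths.

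Fix one lineage. We bound the expected number of others that share its position at each station.

- After the scattering shift in coordinate $a$, at most $(2R\ell)^a$ others have the same starting coordinates $a+1,\dots,d$. Each shares its position with probability at most $(R^2\ell)^{-a}$. The total is at most $2/R$.
- After the selection shift in coordinate $a$, at most $\ell_0(R^3\ell)^{d-a}$ others have the same final coordinates $2,\dots,a$. Each shares its position with probability at most $(R^2\ell)^{-(d-a+1)}$. The total is at most $1/R$.

Let $p_{kk'}$ be the conditional probability that lineages $k$ and $k'$ ever share a position. We have shown that $\sum_{k'}p_{kk'}\le3d/R$ for each $k$.

We now apply the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1). It concerns events that are functions of independent variables, with $B\sim A$ when distinct events share a variable. If numbers $x_A\in[0,1)$ satisfy $\mathbb P[A]\le x_A\prod_{B\sim A}(1-x_B)$ for all $A$, then with probability at least $\prod_A(1-x_A)$ none of the events occurs. The choice $x_{kk'}=2p_{kk'}$ is valid, since the product over neighboring events is at least $1-12d/R\ge1/2$. So no position is shared with conditional probability at least $e^{-Cm/R}$.

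Finally, the $m$ paths avoid failure up to age $2h$ with probability at least $\rho^{2hm}\ge e^{-2m/R}$. Also $M^{-m}\ge(1-1/R)^m/(M)_m$, because $m\le M/R$. Multiplying these bounds with (9) proves property 3. ∎

### A.5 Proof of Lemma 4.4

Let $\phi(\lambda)=\tanh^K(\pi\lambda/(4b))$, where in this proof $\pi$ is the usual constant. This function is holomorphic near the strip $|\mathrm{Im}\,\lambda|\le b$ and bounded by one on it. It vanishes to order $K$ at zero, and $\phi(1)\ge1-2K^{1-\pi/2}\ge1/2$.

Consider the rectangle with corners $-\frac12\pm\mathrm ib$ and $\frac32\pm\mathrm ib$. For $\xi$ on its boundary, put $c(\xi)=\frac12$ on the vertical sides and $c(\xi)=\frac12\mp\mathrm i/(4b)$ on the sides $\mathrm{Im}\,\xi=\pm b$. Then
$$|\xi-c|\ge1,\qquad\max(|c|,|1-c|)\le e^{-b^2}|\xi-c| .$$
Indeed, the ratio $\max(|c|,|1-c|)/|\xi-c|$ is at most $1/2$ on the vertical sides and at most $(1+2b^2)/(1+4b^2)$ on the horizontal ones. Define
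$$g^0_m(x)=\mathrm{Re}\,\frac1{2\pi\mathrm i}\oint\phi(\xi)\,\frac{\prod_{j\le m}(x_j-c(\xi))}{(\xi-c(\xi))^{m+1}}\,d\xi .$$
The contour has length less than $2\pi$, so $|g_m^0|\le e^{-b^2m}$.

Let $G_m(\lambda)$ be the mean of $g_m^0$ when its arguments are independent Bernoulli$(\lambda)$ variables. It is a polynomial in $\lambda$. Summing the geometric series and applying Cauchy's formula gives $\sum_mG_m=\phi$ on $[0,1]$. On the disc $|\lambda|\le b^2/4$,
$$|G_m(\lambda)|\le e^{-b^2m}(|\lambda|+|1-\lambda|)^m\le e^{-b^2m/2},$$
so the identity extends to that disc.

The tail $\psi=\sum_{m>m_*}G_m$ is bounded by $2b^{-2}e^{-K/(2b)}$, both on the disc and at $\lambda=1$. By Cauchy's estimate, its Taylor coefficients at zero satisfy
$$|\psi_m|\le2b^{-2}e^{-K/(2b)}(4/b^2)^K\le e^{-K}\qquad(m<K)$$
for large $K$. Set $g_m(x)=g^0_m(x)+\psi_mx_1\cdots x_m$ for $m<K$, and $g_m=g_m^0$ otherwise. Then $|g_m|\le2e^{-b^2m}$.

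The function $f$ is symmetric. Let $f_k$ be its value on vectors with $k$ ones. Taking its mean under independent Bernoulli$(\lambda)$ coordinates gives
$$\sum_kf_k\binom Mk\lambda^k(1-\lambda)^{M-k}=\phi(\lambda)-\psi(\lambda)+\sum_{m<K}\psi_m\lambda^m .$$
The right-hand side vanishes to order $K$ at zero, so $f_0=\dots=f_{K-1}=0$. At $\lambda=1$ it is at least $\frac12-|\psi(1)|-Ke^{-K}\ge\frac14$. ∎
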